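# Approximating Fully Proportional Representation: A Short Greedy Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit winner determination under the utilitarian Monroe rule with Borda satisfaction, where the committee size divides the number of voters. For this problem, Skowron, Faliszewski, and Slinko stated a randomized $(0.715-\epsilon)$-approximation that combines a greedy algorithm with repeated sampling. We give a short proof of a stronger result: for each fixed $\epsilon>0$, there is a deterministic polynomial-time $(3/4-\epsilon)$-approximation. Committees of bounded size are found by enumeration, and all others by the standard marginal-gain greedy algorithm. The analysis uses one double count and one exchange of matchings. The same two lemmas also give, in a few lines each, the known $(1-1/e)$-approximation for the Monroe rule with any nonnegative scoring function and the known polynomial-time approximation scheme for the Chamberlin–Courant rule with Borda satisfaction.

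## 1 Introduction

Suppose that $n$ voters rank $m$ candidates and that $K$ candidates are to be elected. The rules of Monroe [7] and of Chamberlin and Courant [3] choose a committee together with a representative for each voter. Under Monroe's rule, every committee member represents $n/K$ voters. Under the Chamberlin–Courant (CC) rule, the constituencies may have any sizes. In the utilitarian Borda versions, a voter whose representative is ranked $p$-th has satisfaction $m-p$, and the sum of the satisfactions is maximized.

Both rules are NP-hard to compute [1, 6, 10]. The main positive results of Skowron, Faliszewski, and Slinko [12] say that they can nevertheless be approximated well. They state:

* **(a)** a randomized $(0.715-\epsilon)$-approximation for Monroe with Borda scores (Theorem 12);
* **(b)** a $(1-1/e)$-approximation for Monroe with general scores (Theorem 13);
* **(c)** a polynomial-time approximation scheme (PTAS) for CC with Borda scores (Theorem 15).

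The numbering is that of the December 2013 arXiv version, which assumes throughout that $K$ divides $n$. We take (a), which has the longest proof, as the main theorem. We obtain (b) and (c) along the way.

### 1.1 Our Results

We prove the following.

1. For Monroe with Borda scores and $K\mid n$, the marginal-gain greedy algorithm has ratio at least $1-\left(\frac12+\frac{H_K}{K}\right)^2$, where $H_K=\sum_{r=1}^K 1/r$. This gives a deterministic $(3/4-\epsilon)$-approximation that runs in polynomial time for each fixed $\epsilon>0$, and so implies (a) (Theorem 3).
2. For Monroe with any nonnegative scores and $K\mid n$, the same algorithm has ratio at least $1-1/e$ (Theorem 4).
3. For CC with Borda scores, there is a deterministic polynomial-time $(1-H_K/K)$-approximation, and hence a PTAS (Theorem 5).

The idea behind the first result is as follows. The textbook analysis bounds the distance to the optimum by $K$ times the gain of the next greedy step. With Borda scores, that gain can be small only if many candidates who are popular among the unrepresented voters have already been elected. A place vacated in the constituency of such a candidate is easy to refill, and we show that each of these candidates lowers the factor $K$ by one. The distance to the optimum is then roughly bounded by the *square* of the normalized gain, which turns $1-1/e$ into $3/4$.

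The only outside result that we use is that maximum-weight bipartite matchings can be computed in polynomial time. We do not revisit the hardness results of [12] or its study of truncated ballots.

### 1.2 Related Work

The only earlier argument for (a) that we know of is the one in [12] and its conference version. It analyzes a greedy procedure (Algorithm A), which is good when $K/m$ is small, and a uniformly random committee (Algorithm R), which is good when $K/m$ is large. It then applies Hoeffding's inequality, repeats the sampling, and solves a cubic equation to find the worst value of $K/m$ for the combination (Algorithm AR). Our proof needs no second algorithm, no probability, and no distinction according to $K/m$.

There is a further reason to avoid sampling: Lemma 11 in the cited version of [12] is false as stated. It asserts that a random committee has expected ratio at least
$$\frac12\left(1+\frac Km-\frac{K^2}{m^2-m}+\frac{K^3}{m^3-m^2}\right).$$
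For $m=100$ and $K=57$, this exceeds $0.714$. But if all voters have the same ranking, the optimal average satisfaction is $71$ and a random committee gives $49.5$ in expectation, a ratio below $0.698$. The example does not refute the guarantee for Algorithm AR, about which we make no claim. We establish (a) with a different algorithm.

That algorithm, called GM, is not new. Lu and Boutilier [6] introduced it for CC. It was extended to Monroe in [12], where (b) is derived from an inductive proof of submodularity and the theorem of Nemhauser, Wolsey, and Fisher [9]. Our Lemma 1 is a counting form of the pigeonhole step used for Algorithm A in [12]. Submodularity of optimal assignments goes back to Shapley [11], and comparing two assignments along alternating paths is standard, for example in capacitated facility location [4, 5]. What we add is the refilling step in Lemma 2 and the resulting quadratic bound.

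For CC, short proofs of (c) are already known. Munagala, Shen, and Wang [8] obtain ratio $1-\frac1{K+1}$ by derandomizing a random committee, and ratio $1-\frac{2}{K+1}$ for GM. Both are better than our ratio for CC. Their analysis of GM also replaces the usual linear recurrence by a nonlinear one, though by a different argument and without capacities. Our proof of (c) needs neither derandomization nor a recurrence: it runs a variant of Algorithm A in which candidates may be reused. Brill, Faliszewski, Sommer, and Talmon [2] have previously applied Algorithm A to CC.

## 2 Preliminaries

**Preferences.** There are $n$ *agents* (voters), a set $A$ of $m\ge2$ *alternatives* (candidates), and a committee size $K$ with $1\le K\le m$. Each agent $i$ ranks $A$ strictly, and $\mathrm{pos}_i(a)$ is the position of $a$ in this ranking. Given a scoring function $\alpha\colon\{1,\dots,m\}\to\{0,1,2,\dots\}$, the *satisfaction* of $i$ with $a$ is $\alpha(\mathrm{pos}_i(a))$. The Borda function is $\alpha(p)=m-p$. The *value* of an assignment of agents to alternatives is the total satisfaction of the assigned agents.

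**The Monroe Problem.** As in [12], we assume that $L=n/K$ is an integer. Give each alternative $L$ *seats*. For $S\subseteq A$ with $|S|\le K$, an *$S$-assignment* is a matching of agents to the seats of $S$ that fills all these seats. It leaves $(K-|S|)L$ agents unassigned. Let $z(S)$ be the largest value of an $S$-assignment. Finding such an assignment is a maximum-weight bipartite matching problem. The Monroe problem asks for $\mathrm{OPT}=\max_{|S|=K}z(S)$.

**The Chamberlin–Courant Problem.** Here we choose at most $K$ alternatives, assign each agent to the best of them, and maximize the value. Replacing each agent by $K$ copies multiplies the value of every committee by $K$. Thus for CC we may assume without loss of generality that $L=n/K$ is an integer.

**Computational Issues.** A $\rho$-approximation algorithm always returns a solution whose value is at least $\rho$ times the optimum. For bounded $K$, both problems are solved exactly in polynomial time by trying all $\binom mK$ committees (cf. [1, 10]).

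## 3 Algorithms

Both of our Borda guarantees rest on the following count.

**Lemma 1.** *Let $R$ be a set of $rL$ agents, where $r\ge1$, and let $p\in\{0,\dots,m\}$. Let $t$ be the number of alternatives that at least $L$ agents of $R$ rank in their top $p$ positions. Then $t>p-m/r$.*

*Proof.* The top $p$ positions of the agents in $R$ contain $rLp$ entries. Each of the $t$ alternatives accounts for at most $rL$ entries, and each other alternative for at most $L-1$. Hence $rLp<trL+mL$. ∎

### 3.1 Algorithm GM (Monroe)

The algorithm repeatedly adds the alternative that increases $z$ the most.

> **Algorithm GM.** Start with $S=\emptyset$. While $|S|<K$, add to $S$ an alternative $a\notin S$ that maximizes $z(S\cup\{a\})$. Return an optimal $S$-assignment.

It solves $O(Km)$ matching problems. The next lemma describes one iteration and holds for every nonnegative scoring function.

**Lemma 2.** *Let $|S|<K$, let $\Phi$ be an optimal $S$-assignment, and let $R$ be the set of agents that $\Phi$ leaves unassigned. Define $g$ by*
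$$gL=\max_{a\notin S}z(S\cup\{a\})-z(S).$$
*Let $T$ be the set of alternatives with which at least $L$ agents of $R$ have satisfaction greater than $g$. Then $g\geq0$ and*
$$\mathrm{OPT}-z(S)\le gL\,(K-|T|).$$

*Proof.* We have $|R|\ge L$, and any $L$ agents of $R$ can be seated at any new alternative. Therefore $g\ge0$ and $T\subseteq S$.

Let $\Phi^*$ be an optimal Monroe assignment, with committee $O$. Form a directed graph on the agents and the seats of $S\cup O$. Each seat of $O$ points to its agent under $\Phi^*$, and each agent outside $R$ points to his or her seat under $\Phi$. All in-degrees and out-degrees are at most one, so the components are cycles and paths. The first vertices of the paths are exactly the seats of $O\setminus S$. The last vertices are exactly the agents of $R$ and the seats of $S\setminus O$.

To *switch* a component is to replace its $\Phi$-edges by its $\Phi^*$-edges, and its *gain* is the resulting change in value. The gains of all components sum to $\mathrm{OPT}-z(S)$. Switching a cycle gives another $S$-assignment, so no cycle has positive gain. Hence the gains of the paths sum to at least $\mathrm{OPT}-z(S)$.

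Fix $a\in O\setminus S$ and consider the $L$ paths that start at its seats. Let $\Gamma_a$ be their total gain, and let $t_a$ of them end at seats of $T$. Starting from $\Phi$, switch these paths. This fills the seats of $a$, and each path either seats one agent of $R$ or empties one seat of $S$.

Now refill the emptied seats, one at a time, with agents of $R$. Each of the $L$ paths uses just one agent of $R$, either in its switch or in its refill. So before each refill, fewer than $L$ agents of $R$ have been seated, and an agent is available. If the seat belongs to an alternative in $T$, then an agent whose satisfaction with it exceeds $g$ is available, and we choose such an agent. The result is an $(S\cup\{a\})$-assignment of value at least $z(S)+\Gamma_a+g\,t_a$. Thus
$$\Gamma_a+g\,t_a\le gL.$$

Sum over $a\in O\setminus S$. As $T\subseteq S$, the numbers $t_a$ add up to $L\,|T\setminus O|$, and we get
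$$\mathrm{OPT}-z(S)\le gL\,\bigl(|O\setminus S|-|T\setminus O|\bigr)\le gL\,\bigl(|O\setminus T|-|T\setminus O|\bigr)=gL\,(K-|T|).\qquad∎$$

For Borda scores, Lemma 1 shows that $T$ is large whenever $g$ is small. This gives the main theorem.

**Theorem 3.** *For the Monroe problem with Borda scores and $K\mid n$, Algorithm GM has approximation ratio at least*
$$1-\left(\frac12+\frac{H_K}{K}\right)^2.$$
*Consequently, for each fixed $\epsilon\in(0,1)$, this problem has a deterministic polynomial-time $(3/4-\epsilon)$-approximation algorithm.*

*Proof.* Consider an iteration that starts with the set $S$. Use the notation of Lemma 2 and put $r=K-|S|$, so that $|R|=rL$. At most $g+1$ Borda scores are at most $g$. The scores greater than $g$ therefore occupy the top $p\ge m-g-1$ positions. By Lemma 1, and since $r\le m$,
$$m-|T|\le g+1+\frac mr\le g+\frac{2m}{r}.$$
Since $K\le m$, we have $K-|T|\le\frac Km(m-|T|)$. Lemma 2 now yields
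$$\mathrm{OPT}-z(S)\le gn\left(\frac gm+\frac2r\right).$$

Put $\delta=1-z(S)/\mathrm{OPT}$ and $\gamma=gn/\mathrm{OPT}$. As $0<\mathrm{OPT}\le mn$, we have $g/m\le\gamma$. Hence $\delta\le\gamma(\gamma+2/r)\le(\gamma+1/r)^2$. The iteration replaces $\delta$ by $\delta'=\delta-\gamma/K\le\delta$.

If the final value $\delta_{\mathrm{end}}$ of $\delta$ is at most $1/4$, the claimed ratio holds. Otherwise $\sqrt\delta>1/2$ throughout, and in every iteration
$$\sqrt\delta-\sqrt{\delta'}\;\ge\;\frac{\delta-\delta'}{2\sqrt\delta}\;=\;\frac{\gamma}{2K\sqrt\delta}\;\ge\;\frac{\sqrt\delta-1/r}{2K\sqrt\delta}\;\ge\;\frac1{2K}-\frac1{Kr}.$$
Initially $\delta=1$. Summing over $r=K,\dots,1$ gives $\sqrt{\delta_{\mathrm{end}}}\le\frac12+\frac{H_K}{K}$, which proves the ratio.

If $H_K/K\le\epsilon/2$, this ratio is at least $3/4-\epsilon$. Otherwise $K$ is bounded in terms of $\epsilon$, and we try all committees. ∎

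Taking $\epsilon=0.035$ gives ratio $0.715$ with certainty. For $K\ge200$ we have $H_K/K<0.03$, so Algorithm GM alone exceeds this ratio.

Ignoring the set $T$ in Lemma 2 recovers the guarantee for general scores.

**Theorem 4.** *For the Monroe problem with any nonnegative scoring function and $K\mid n$, Algorithm GM is a $(1-1/e)$-approximation algorithm.*

*Proof.* By Lemma 2, each iteration gains $gL\ge(\mathrm{OPT}-z(S))/K$. After $K$ iterations, the distance to the optimum is at most $(1-1/K)^K\,\mathrm{OPT}\le\mathrm{OPT}/e$. ∎

### 3.2 Algorithm A′ (CC)

Without capacities, an alternative may be chosen repeatedly, and Lemma 1 alone suffices.

> **Algorithm A′.** For $r=K,\dots,1$, find an alternative, possibly one used before, that at least $L$ of the $rL$ unassigned agents rank in their top $\lceil m/r\rceil$ positions. Assign $L$ such agents to it.

**Theorem 5.** *For the Chamberlin–Courant problem with Borda scores, Algorithm A′ is a polynomial-time $(1-H_K/K)$-approximation algorithm. Consequently, this problem has a PTAS.*

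*Proof.* The required alternative exists by Lemma 1 and can be found by counting. Each agent assigned in round $r$ has satisfaction at least $m-\lceil m/r\rceil\ge(m-1)(1-1/r)$. The total is therefore at least $n(m-1)(1-H_K/K)$, while no solution has value above $n(m-1)$. To obtain ratio $1-\epsilon$, run Algorithm A′ if $H_K/K\le\epsilon$, and try all committees otherwise. ∎

This ratio is never worse than the ratio $1-2w/K$ of [12, Lemma 14], where $we^w=K$. Indeed, $H_K\le1+\ln K=1+w+\ln w\le2w$.

## 4 Summary

We have derived the three approximability theorems of [12] from two elementary lemmas. For the Monroe rule with Borda scores, the new proof also improves the ratio and removes the randomness. In the table, $\epsilon>0$ is fixed and the Monroe results assume $K\mid n$.

| Problem | Stated in [12] | Proved here | Tools |
|---|---|---|---|
| Monroe, Borda | $0.715-\epsilon$, randomized | $3/4-\epsilon$, deterministic | Lemmas 1 and 2 |
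| Monroe, general scores | $1-1/e$ | $1-1/e$ | Lemma 2 |
| CC, Borda | PTAS | PTAS | Lemma 1 |

We do not know the exact worst-case ratio of Algorithm GM for Monroe with Borda scores. Our estimate $K-|T|\le\frac Km(m-|T|)$ is an equality when $K=m$, where the algorithm is trivially optimal, so there may be room for improvement. It would also be interesting to know whether the algorithm achieves $3/4$ for every $K$, which would make the enumeration unnecessary.
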